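# A finitely terminating smoothing Gauss–Newton method for the generalized HLCP under a row $P_0$-property along rays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiu and Zhang proved that a smoothing Gauss–Newton method solves the generalized horizontal linear complementarity problem when the $m\times n$ matrices $A,B$ have the column $P_0$-, row $P_0$- and $R_0$-properties. We observe that these assumptions force $\operatorname{rank}[A,-B]=n$, and we give a method that needs no such restriction. The three assumptions are replaced by one, the *row $P_0$-property along rays*, which follows from the row $P_0$- and $R_0$-properties together, and also from row sufficiency. Under it, for every right-hand side and every starting point, the method stops after finitely many steps of exact arithmetic. It returns a solution, or a least-squares solution that certifies infeasibility. It also solves every solvable column monotone problem, and every $P_0$ problem with a nonempty bounded solution set.

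*MSC:* 90C33; 65H10

*Keywords:* Generalized horizontal linear complementarity problem; Smoothing Gauss–Newton method; Row $P_0$-property; Finite termination

## 1. Introduction

Given $A,B\in\mathbb R^{m\times n}$ and $q\in\mathbb R^m$, the generalized horizontal linear complementarity problem (HLCP) asks for $w=(x,y)\in\mathbb R^{2n}$ with

$$Ax-By=q,\qquad x\ge0,\quad y\ge0,\quad x^{\mathrm T}y=0. \tag{1}$$

It is *feasible* if $Ax-By=q$ has a nonnegative solution. For $m\ge n$, Xiu and Zhang [22] proposed a smoothing Gauss–Newton method, their Algorithm (I). When $Ax-By=q$ is consistent, they proved global convergence under the column $P_0$-, row $P_0$- and $R_0$-properties [22, Theorem 11(b)], and quadratic convergence under the column $P$- and row $P_0$-properties [22, Theorem 12]. They asked whether a monotonicity assumption would suffice.

Much more is now known for the standard, square LCP. The smoothing method of Huang, Qi and Sun [13] handles $P_0$-matrices when the solution set is nonempty and bounded; its fast rate in that setting uses a nonsingularity condition. Finite termination has been obtained for $P_0$-matrices under further assumptions [14], and for sufficient matrices [20]. For rectangular data, Ye [24] and Mangasarian and Pang [17] work with the program of minimizing $x^{\mathrm T}y$ over the feasible set, whose stationary points solve (1) under row sufficiency [10]. Merit functions and smoothing least-squares methods for the extended LCP appear in [12,19,25]. The equivalent nonsquare absolute value equations are studied in [3,21], mainly under norm or singular value conditions. We know of no Newton-type method that is guaranteed to solve every feasible rectangular row sufficient problem from an arbitrary starting point.

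This paper has three parts. In Section 2 we show that the hypotheses of [22] describe only square problems with redundant equations, and we introduce and characterize the row $P_0$-property along rays. It holds for some rectangular pairs that are neither row sufficient nor $R_0$. In Section 3 we state a smoothing Gauss–Newton method for arbitrary $m$ and $n$. In Section 4 we prove that it terminates finitely under this property, and also for solvable column monotone problems and for $P_0$ problems with a nonempty bounded solution set (Theorem 12). Strict complementarity and uniqueness are never assumed. We obtain an existence theorem as a corollary, and show that Algorithm (I) itself can fail on a solvable monotone problem. Section 5 discusses the limits of the results.

We write $a\circ b$ for the componentwise product and $\|\cdot\|$ for the $l_2$ norm. The operations $\min$, $\operatorname{sgn}$, $a^{-1}$, $a_+=\max(a,0)$ and $a_-=(-a)_+$ act componentwise. We put
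$$C=[A,-B],\qquad L=\ker C,\qquad J(x,y)=(y,x).$$
The *partner* $j'$ of an index $j\le 2n$ is defined by $(Jw)_j=w_{j'}$. Finally, $\hat q$ is the projection of $q$ onto the polyhedral cone $K=C\,\mathbb R^{2n}_+$. Thus (1) is feasible if and only if $\hat q=q$, and

$$\eta:=C^{\mathrm T}(\hat q-q)\ge0,\qquad (\hat q-q)^{\mathrm T}\hat q=0. \tag{2}$$

A *least-squares solution* is a solution of (1) with $\hat q$ in place of $q$.

## 2. The row $P_0$-property along rays and its characterization

Write the elements of $L$ as $(u,v)$, and those of $L^\perp=\{(A^{\mathrm T}\lambda,-B^{\mathrm T}\lambda):\lambda\in\mathbb R^m\}$ as $\xi=(\alpha,\beta)$. A *ray* is a vector $d=(u,v)\in L$ with $d\ge0$ and $u\circ v=0$; we allow $d=0$. In this notation the properties used in [10,22] read as follows.

- *Column $P_0$:* no nonzero $(u,v)\in L$ has $\operatorname{sgn}u=-\operatorname{sgn}v$.
- *Column $P$:* no nonzero $(u,v)\in L$ has $u\circ v\le0$.
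- *Column monotone:* $u^{\mathrm T}v\ge0$ on $L$.
- *Row $P_0$:* no nonzero $(\alpha,\beta)\in L^\perp$ has $\operatorname{sgn}\alpha=\operatorname{sgn}\beta$.
- *Row sufficient:* on $L^\perp$, $\alpha\circ\beta\ge0$ implies $\alpha\circ\beta=0$.
- *$R_0$:* the only ray is zero.

For $\tau\in\mathbb R^n_{++}$ and $s\in\mathbb R^n$, let $\omega_\tau(s)$ be the unique $(x,y)>0$ with $x-y=s$ and $x\circ y=\tau$. Then $\partial x_i/\partial s_i=\theta_i$ and $\partial y_i/\partial s_i=\theta_i-1$, where $\theta_i=x_i/(x_i+y_i)\in(0,1)$. Each component of $\omega_\tau(s)$ is within $\max_i\sqrt{\tau_i}$ of the same component of $\omega_0(s):=(s_+,s_-)$.

**Proposition 1.** (a) *The column $P_0$-property implies $\operatorname{rank}C\ge n$, and the row $P_0$-property implies $\operatorname{rank}C\le n$.*

(b) *The row $P_0$- and $R_0$-properties together imply $\operatorname{rank}C=n$ and $K=\operatorname{range}C$.*

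**Proof.** (a) In the first case $L$ meets the $n$-dimensional space $\{(u,-u)\}$ only at zero. In the second, $L^\perp$ meets $\{(\alpha,\alpha)\}$ only at zero.

(b) Fix $\tau>0$ and consider $h=C\omega_\tau:\mathbb R^n\to\operatorname{range}C$. If $\lambda\in\operatorname{range}C$ is orthogonal to the image of $h'(s)$, then $(\alpha,\beta)=C^{\mathrm T}\lambda$ satisfies $\theta_i\alpha_i=(1-\theta_i)\beta_i$ for all $i$. The row $P_0$-property gives $C^{\mathrm T}\lambda=0$, so $\lambda=0$. Hence $h$ is a submersion. By the $R_0$-property and homogeneity, $\|C\omega_0(s)\|\ge c\|s\|$ for some $c>0$, so $h$ is proper.

The image of $h$ is therefore open and closed, and $K=\operatorname{range}C$. By Ehresmann's theorem $h$ is a fibre bundle, which is trivial because its base is contractible. The fibre is then a contractible compact manifold without boundary, of dimension $n-\operatorname{rank}C$. Its top homology modulo 2 is nonzero, so its dimension is zero. □

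Thus a rectangular theory based on the row $P_0$-property has to admit nonzero rays. For a ray $d=(u,v)$, put $Z(d)=\{i:u_i=v_i=0\}$.

**Definition 2.** A vector $\xi=(\alpha,\beta)\in L^\perp$ is *compatible* with a ray $d$ if
$$\xi\circ d=0\qquad\text{and}\qquad\operatorname{sgn}\alpha_i=\operatorname{sgn}\beta_i\quad(i\in Z(d)).$$
The pair $\{A,B\}$ has the *row $P_0$-property along rays* if, for every ray $d$, every $\xi$ compatible with $d$ has $\alpha_i=\beta_i=0$ for all $i\in Z(d)$.

For $d=0$ this requirement is the row $P_0$-property. Note that compatibility always implies $\alpha\circ\beta\ge0$.

**Proposition 3.** *The row $P_0$-property along rays holds if $\{A,B\}$ has the row $P_0$- and $R_0$-properties, and also if $\{A,B\}$ is row sufficient.*

**Proof.** In the first case only $d=0$ occurs. In the second, a compatible $\xi$ has $\alpha\circ\beta=0$, and equality of signs forces $\alpha_i=\beta_i=0$ on $Z(d)$. □

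The new class is larger than the union of these two. Take $m=2$, $n=3$ and the equations

$$y_1-y_2+x_3+y_3=q_1,\qquad x_1+x_2+x_3-y_3=q_2. \tag{3}$$

The pairs $(\alpha_i,\beta_i)$ are $(\lambda_2,\lambda_1)$, $(\lambda_2,-\lambda_1)$ and $(\lambda_1+\lambda_2,\lambda_1-\lambda_2)$. If $\xi$ is compatible with $d$, then $\alpha\circ\beta\ge0$ gives $\lambda_2=0$. Suppose $\lambda_1\ne0$. Then $d$ is supported on $x_1,x_2$, so $d=0$ by the second equation. The first pair now has unequal signs, a contradiction. Hence Definition 2 holds. However, $\lambda=(1,0)$ violates row sufficiency, and the $R_0$- and column $P_0$-properties fail by Proposition 1.

To characterize the property, consider the program

$$\min\ x^{\mathrm T}y\quad\text{subject to}\quad Cw=\hat q,\quad w\ge0. \tag{4}$$

Its *KKT points* are the $w$ with $Cw=\hat q$ and $\min(w,Jw-C^{\mathrm T}\lambda)=0$ for some $\lambda$.

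**Definition 4.** A point $\bar w=(\bar x,\bar y)$ is a *trap* of (4) if there are a ray $d$, a vector $(\alpha,\beta)\in L^\perp$ compatible with $d$, and an index $i\in Z(d)$ such that $\bar w+td$ is a KKT point for all $t\ge0$ and $\bar x_i,\bar y_i,\alpha_i,\beta_i>0$.

**Theorem 5.** (a) *The pair $\{A,B\}$ has the row $P_0$-property along rays if and only if, for every $q\in\mathbb R^m$, program (4) has no trap.*

(b) *For a given $q$, there is no trap if every KKT point has $x^{\mathrm T}y=0$. This holds when $\{A,B\}$ is column monotone and (1) is solvable.*

(c) *For a given $q$, there is no trap if $\{A,B\}$ has the row $P_0$-property and the KKT points with $x^{\mathrm T}y>0$ form a bounded set.*

**Proof.** (a) A trap contradicts Definition 2. Conversely, let $d$ and $\xi$ violate that definition. Replacing $\xi$ by $-\xi$ if necessary, we have $\alpha_i,\beta_i>0$ for some $i\in Z(d)$. Put $\bar w=(J\xi)_+$ and $q=C\bar w$. For $t\ge0$, the vectors $\bar w+td$ and $J(\bar w+td)-\xi=\xi_-+tJd$ are nonnegative. They are orthogonal because $\alpha\circ\beta\ge0$, $\xi\circ d=0$ and $d^{\mathrm T}Jd=0$. So $\bar w$ is a trap.

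(b) The first statement is immediate. For the second, let $w$ be a KKT point, let $w^*$ solve (1), and put $(u,v)=w^*-w\in L$. Then
$$0=(x^*)^{\mathrm T}y^*=x^{\mathrm T}y+(Jw-C^{\mathrm T}\lambda)^{\mathrm T}w^*+u^{\mathrm T}v\ge x^{\mathrm T}y.$$

(c) Boundedness forces $d=0$ in Definition 4, and then $(\alpha,\beta)$ violates the row $P_0$-property. □

**Remark.** Part (a) is modelled on the theorem that row sufficiency holds exactly when, for every right-hand side, all KKT points are solutions [5,10]. Our property permits KKT points that are not solutions. In (3) with $q=(2,1)$, the point $x=(1,0,1)$, $y=(0,0,1)$ is one, with $\lambda=(1,0)$. A method that only guarantees a KKT point of (4) is therefore not enough.

## 3. Smoothing Gauss–Newton method

We use the smoothed plus function of Chen and Harker [2],
$$P(z,\mu)=\operatorname{Vec}\Big\{\tfrac12\Big(z_j+\sqrt{z_j^2+4\mu^2}\Big)\Big\}.$$
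For $\mu>0$ it is a diffeomorphism of $\mathbb R^{2n}$ onto $\mathbb R^{2n}_{++}$. For $w=(x,y)>0$ define
$$\Phi(w,\mu)=\operatorname{Vec}\{\mu\,\chi(x_iy_i/\mu^2)\},\qquad \chi(s)=\operatorname{sgn}(s-1)\sqrt{2(s-1-\ln s)}.$$
The function $\chi$ is smooth on $(0,\infty)$, because
$$s-1-\ln s=(s-1)^2\int_0^1\frac{1-t}{(1+t(s-1))^2}\,dt.$$
Like the smoothed Fischer–Burmeister function in [22], $\Phi_i$ vanishes exactly when $x_iy_i=\mu^2$.

Choose $\mu_k,\sigma_k\in(0,\frac12]$, $k\ge1$, with

$$\mu_k\to0,\qquad \sigma_k/\mu_k^{\,p}\to0\quad\text{for every }p>0. \tag{5}$$

For example, $\mu_k=1/(k+1)$ and $\sigma_k=2^{-k}$ will do. Put $\varepsilon_k=0$ for odd $k$ and $\varepsilon_k=\mu_k$ for even $k$, and let $C_k=C(I-\varepsilon_kJ)$. Stage $k$ of the method applies Gauss–Newton steps to

$$H_k(z)=\begin{bmatrix}\sigma_k^{-1}(C_kw-q)\\ \Phi(w,\mu_k)\\ \sigma_kw\end{bmatrix},\qquad w=P(z,\mu_k),\quad z\in\mathbb R^{2n}.$$

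The merit function $r_k(z)=\frac12\|H_k(z)\|^2$ equals

$$\frac{\|C_kw-q\|^2}{2\sigma_k^2}+\sum_{i=1}^n\Big(x_iy_i-\mu_k^2-\mu_k^2\ln\frac{x_iy_i}{\mu_k^2}\Big)+\frac{\sigma_k^2}2\|w\|^2. \tag{6}$$

The gradient of (6) with respect to $w$ is

$$g_k(w)=\sigma_k^{-2}C_k^{\mathrm T}(C_kw-q)+Jw-\mu_k^2w^{-1}+\sigma_k^2w. \tag{7}$$

The last block of $H_k$ gives its Jacobian $H_k'(z)$ full column rank, whatever $A$ and $B$ are.

**Algorithm (II)**

*Step 0.* Choose $\delta,\nu\in(0,1)$ and any $z\in\mathbb R^{2n}$. Set $k=1$.

*Step 1: The stage test.* Put $w=P(z,\mu_k)$. If $\|g_k(w)\|\le\sigma_k^2$, go to Step 3.

*Step 2: The safe step.* Solve $H_k'(z)^{\mathrm T}H_k'(z)\,\Delta=-\nabla r_k(z)$. Take the largest $t\in\{1,\nu,\nu^2,\dots\}$ with
$$r_k(z+t\Delta)\le r_k(z)+\delta t\,\nabla r_k(z)^{\mathrm T}\Delta.$$
Replace $z$ by $z+t\Delta$ and go to Step 1.

*Step 3: The fast step.* Let $I_0$ consist of the index of a smaller entry of each pair $(x_i,y_i)$, together with all $j$ such that $w_j\le(C^{\mathrm T}(Cw-q))_j$. Put $a^0=w$. For $l=0,1,\dots$, let $a^{l+1}$ be the point nearest to $a^l$ among the minimizers of $\|Ca-q\|$ subject to $a_{I_l}=0$. If $a^{l+1}\ge0$, put $w^*=a^{l+1}$ and go to Step 4. Otherwise continue with $I_{l+1}=I_l\cup\{j:a_j^{l+1}<0\}$.

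*Step 4.* If $\min(w^*,C^{\mathrm T}(Cw^*-q))=0$, stop. Otherwise increase $k$ by one and go to Step 1.

**Remark.** (1) A safe step solves one linear system. Since $|I_l|\ge n+l$, a fast step solves at most $n+1$ linear least-squares problems. Its output is nonnegative and complementary.

(2) Step 4 tests the optimality conditions for minimizing $\|Cw-q\|$ over $w\ge0$. So it succeeds exactly when $w^*$ is a least-squares solution. If then $Cw^*\neq q$, the vector $\lambda=Cw^*-q$ certifies infeasibility, since $C^{\mathrm T}\lambda\ge0$ and $q^{\mathrm T}\lambda=-\|\lambda\|^2<0$.

(3) The division into safe and fast steps follows [22]. The logarithmic term is related to the potential functions of [16,24], and a gap term was used in a least-squares residual in [15]. The matrix $C_k$ is a symmetric form of the regularization in [7,13]. The fast step adapts the termination procedures of [9,23].

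## 4. Theoretical analysis

We first show that every stage ends, and that the fast step succeeds once the residual
$$\rho(w)=\|Cw-\hat q\|+\|\min(x,y)\|$$
is small. Neither fact needs an assumption on the data.

**Lemma 6.** *Each stage takes finitely many safe steps.*

**Proof.** On a level set of (6), $w$ is bounded and each $x_iy_i$ is bounded away from zero. Hence the level sets of $r_k$ in $z$ are compact. On such a set $H_k'^{\mathrm T}H_k'$ is uniformly positive definite and the directions $\Delta$ are bounded. Since $r_k$ is smooth, the step lengths are bounded away from zero. An infinite stage would therefore have $\nabla r_k(z)\to0$. But $\nabla r_k(z)$ is $g_k(w)$ multiplied by a positive diagonal matrix whose inverse is bounded on the level set. Thus $g_k(w)\to0$, and the test in Step 1 is eventually passed. □

**Lemma 7.** *There is $\rho_0>0$, depending only on $A,B,q$, such that the fast step from any $w\ge0$ with $\rho(w)\le\rho_0$ returns a least-squares solution.*

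**Proof.** Write $\rho=\rho(w)$. All constants below depend only on the data. By (2),
$$\eta^{\mathrm T}w=(\hat q-q)^{\mathrm T}(Cw-\hat q)=O(\rho),\qquad C^{\mathrm T}(Cw-q)=\eta+O(\rho).$$
So $w_j=O(\rho)$ whenever $\eta_j>0$. For small $\rho$ it follows that $I_0\supseteq\operatorname{supp}\eta$ and $w_{I_0}=O(\rho)$.

For an index set $I$, put
$$V_I=\{a:Ca=\hat q,\ a_I=0\},\qquad e_I(a)=\|Ca-\hat q\|+\|a_I\|.$$
If $V_I$ is empty, then $\inf e_I>0$. Otherwise $\operatorname{dist}(a,V_I)\le c\,e_I(a)$ for a constant $c$. There are finitely many $I$, so the constants can be chosen uniformly. If $I\supseteq\operatorname{supp}\eta$ and $a_I=0$, then (2) gives
$$\|Ca-q\|^2=\|Ca-\hat q\|^2+\|\hat q-q\|^2.$$
For such $I$, the set of minimizers in Step 3 is therefore $V_I$ whenever $V_I\neq\emptyset$.

Suppose that $e_{I_l}(a^l)=O(\rho)$ and $a^l-w=O(\rho)$, as is true for $l=0$. For small $\rho$, the set $V_{I_l}$ is nonempty and $a^{l+1}$ is the projection of $a^l$ onto it. Hence $a^{l+1}-w=O(\rho)$. As $w\ge0$, the negative entries of $a^{l+1}$ are $O(\rho)$, so $e_{I_{l+1}}(a^{l+1})=O(\rho)$. There are at most $n+1$ repetitions, so a single threshold $\rho_0$ serves for all of them. The output then satisfies $Cw^*=\hat q$. □

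It remains to make $\rho$ small. The difficulty is that the iterates and multipliers may be unbounded, with different entries growing at different rates. We separate the rates as follows.

A sequence $(b_k)$, indexed by infinitely many stages, is *negligible* if $b_k/\mu_k^p\to0$ for every $p>0$. It is *moderate* if $\mu_k^pb_k$ is bounded for some $p>0$. By (5), $\sigma_k$ is negligible. The product of a negligible and a moderate sequence is negligible. Every real sequence has a subsequence that is negligible or has a moderate reciprocal: pass to a subsequence on which $\ln|b_k|/\ln\mu_k$ converges in $[-\infty,\infty]$.

**Lemma 8.** *Let $\operatorname{dist}(\zeta^k,L^\perp)$ be negligible. After passing to a subsequence, there is $\xi\in L^\perp$ such that, for each $j$, either $\zeta_j^k$ is negligible and $\xi_j=0$, or $1/\zeta_j^k$ is moderate and $\operatorname{sgn}\xi_j=\operatorname{sgn}\zeta_j^k$ for all $k$.*

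**Proof.** Pass to a subsequence on which each $\zeta_j^k$ has constant sign and is negligible or has a moderate reciprocal. Let $N$ be the set of negligible coordinates. Project $\zeta^k$ onto $L^\perp$, obtaining $\xi^k$. Then project $\xi^k$ onto the fixed subspace $\{\xi\in L^\perp:\xi_N=0\}$. The second displacement is $O(\|\xi_N^k\|)$, so both are negligible. For large $k$ they do not change the signs outside $N$. Take $\xi$ to be the resulting vector for one such $k$. □

In the next three lemmas $w^k=(x^k,y^k)>0$ is *any* sequence, indexed by infinitely many stages, with $\|g_k(w^k)\|\le\sigma_k^2$. We put
$$\lambda^k=\sigma_k^{-2}(q-C_kw^k),\qquad \zeta^k=Jw^k-\mu_k^2(w^k)^{-1},\qquad \tau^k=x^k\circ y^k.$$
Thus

$$\zeta_i^k=\frac{\tau_i^k-\mu_k^2}{x_i^k},\qquad \zeta_{n+i}^k=\frac{\tau_i^k-\mu_k^2}{y_i^k}, \tag{8}$$

and these two numbers have the same sign.

**Lemma 9.** *Suppose that all the indices $k$ are odd, or that (1) is feasible. Then $C_kw^k-\hat q$ and $\zeta^k-C_k^{\mathrm T}\lambda^k$ are negligible.*

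**Proof.** Write $w=w^k$ and $e=\|C_kw-\hat q\|$. Let $\gamma_k\ge1$ be the least such bound on the norms of the inverses of all nonsingular square submatrices of $C_k$. The minors of $C(I-\varepsilon J)$ are polynomials in $\varepsilon$, so $\gamma_k$ is moderate.

Decompose $w=b+d$, where $b$ is a convex combination of vertices of $\{a\ge0:C_ka=C_kw\}$, $d\ge0$ and $C_kd=0$. Then $\|b\|\le\gamma_k\|C_kw\|$ and $0\le d\le w$. By (7),
$$\sigma_k^2\|d\|\ge g_k(w)^{\mathrm T}d\ge-2n\mu_k^2+\sigma_k^2\|d\|^2.$$
Hence $\|d\|\le1+\sqrt n/\sigma_k$, and

$$\|w\|\le\gamma_k(e+\|\hat q\|)+1+\sqrt n/\sigma_k. \tag{9}$$

Fix $\hat w\ge0$ with $C\hat w=\hat q$, and put $\tilde w=(I+\varepsilon_kJ)\hat w/(1-\varepsilon_k^2)$. Then $\tilde w\ge0$, $C_k\tilde w=\hat q$ and $\|\tilde w\|\le2\|\hat w\|$. Also
$$(C_kw-q)^{\mathrm T}(C_kw-\hat q)\ge e^2.$$
This is an equality if $\hat q=q$; for odd $k$ the left side is $e^2+\eta^{\mathrm T}w$ by (2). Multiplying (7) by $w-\tilde w$ therefore gives
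$$\sigma_k^2\|w-\tilde w\|\ge\sigma_k^{-2}e^2-(1+\sigma_k^2)\|w\|\,\|\tilde w\|-2n\mu_k^2.$$
So $e^2\le c\,\sigma_k^2(1+\|w\|)$ for a constant $c$. Substituting (9) yields $e^2\le c_k'e+c_k''$ with $c_k',c_k''$ negligible. Hence $e\le c_k'+\sqrt{c_k''}$ is negligible, and by (9) so is $\sigma_k^2\|w\|$. Finally, $\zeta^k-C_k^{\mathrm T}\lambda^k=g_k(w)-\sigma_k^2w$. □

**Lemma 10.** *If all the indices $k$ are odd and $\rho(w^k)$ is bounded away from zero, then (4) has a trap.*

**Proof.** Here $C_k=C$. We pass to subsequences freely.

*Nearby KKT points.* We may assume that $S=\{j:w_j^k\le\mu_k\}$ does not depend on $k$. With $s=Jw-C^{\mathrm T}\lambda$, consider the linear system in $(w,\lambda)$

$$Cw=\hat q,\qquad w_j=0,\ s_j\ge0\quad(j\in S),\qquad w_j\ge0,\ s_j=0\quad(j\notin S). \tag{10}$$

By Lemma 9, $Jw^k-C^{\mathrm T}\lambda^k$ differs negligibly from $\mu_k^2(w^k)^{-1}$. So $(w^k,\lambda^k)$ violates (10) by $O(\mu_k)$. The right-hand sides for which a linear system is solvable form a closed set, so (10) is solvable. Let $\Pi$ be the projection of its solution set onto the $w$-space. This is a polyhedron of KKT points. Hoffman's bound [11] says that the distance to the solution set of a solvable linear system is at most a constant times the violation. It gives $\bar w^k\in\Pi$ with $\bar w^k-w^k=O(\mu_k)$.

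*The ray.* Write $\Pi$ as the sum of a polytope and the cone generated by $d^1,\dots,d^M$. Each $d^l$ is nonnegative and lies in $L$. Then
$$\bar w^k=b^k+\sum_l t_l^kd^l$$
with $b^k$ bounded and $t_l^k\ge0$. We may assume that, for each $l$, either $t_l^k$ is moderate or $1/t_l^k$ is negligible. Let $d$ be the sum of the $d^l$ of the second kind; an empty sum is zero. Then

$$1/w_j^k\ \text{ is negligible if }d_j>0,\qquad w_j^k\ \text{ is moderate if }d_j=0. \tag{11}$$

Since $Cd=0$, Lemma 9 shows that $d^{\mathrm T}\zeta^k$ is negligible. Hence so is
$$\sum_{j:\,d_j>0}d_jw_{j'}^k=d^{\mathrm T}\zeta^k+\mu_k^2\sum_{j:\,d_j>0}d_j/w_j^k.$$
All terms on the left are positive. Consequently

$$w_{j'}^k\ \text{ and }\ \zeta_j^k\ \text{ are negligible whenever }d_j>0. \tag{12}$$

By (11) and (12), $d_j>0$ implies $d_{j'}=0$. So $d$ is a ray.

*The compatible vector.* By Lemma 9 we may apply Lemma 8 to $\zeta^k$, obtaining $\xi=(\alpha,\beta)\in L^\perp$. By (12), $\xi\circ d=0$. Let $i\in Z(d)$, so that $x_i^k$ and $y_i^k$ are moderate. Suppose that $\zeta_i^k$ is negligible. By (8), so is $\tau_i^k-\mu_k^2$. Then $\tau_i^k\ge\mu_k^2/2$ for large $k$, so $1/y_i^k=x_i^k/\tau_i^k$ is moderate, and $\zeta_{n+i}^k$ is negligible. The converse holds by symmetry. If neither entry is negligible, their signs agree by (8). In both cases $\operatorname{sgn}\alpha_i=\operatorname{sgn}\beta_i$, so $\xi$ is compatible with $d$.

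*The index.* Since $Cw^k\to\hat q$ and $\rho(w^k)$ stays away from zero, we may assume that $\min(x_i^k,y_i^k)\ge c>0$ for a fixed $i$. By (12), $i\in Z(d)$. For large $k$ both $\zeta_i^k$ and $\zeta_{n+i}^k$ exceed $c/2$, so $\alpha_i,\beta_i>0$. Moreover $\bar x_i^k,\bar y_i^k>0$ for large $k$, and $\bar w^k+td\in\Pi$ for all $t\ge0$. Thus $\bar w^k$ is a trap. □

For the even stages we need a published stability theorem. A map is *weakly univalent* if it is the limit, uniformly on bounded sets, of continuous injective maps. Let $f:\mathbb R^n\to\mathbb R^n$ be weakly univalent, with $f^{-1}(0)$ nonempty and compact. Let $h_k$ be continuous injective maps converging to $f$ uniformly on bounded sets. Then, for large $k$, $h_k$ has a zero, and its distance from $f^{-1}(0)$ tends to zero; see [18] or [8, Section 3.6].

**Lemma 11.** *Suppose that $\{A,B\}$ has the column and row $P_0$-properties, and that the solution set of (1) is nonempty and bounded. If all the indices $k$ are even, then $\liminf\rho(w^k)=0$.*

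**Proof.** Put $\tilde\zeta^k=(I+\mu_kJ)\zeta^k$. Since $C_k^{\mathrm T}=(I-\mu_kJ)C^{\mathrm T}$, Lemma 9 shows that $\operatorname{dist}(\tilde\zeta^k,L^\perp)$ is negligible. By (8), partner entries of $\tilde\zeta^k$ have the same sign, and each is at least $\mu_k$ times the other in absolute value. So one is negligible exactly when the other is. The vector given by Lemma 8 therefore has $\operatorname{sgn}\alpha=\operatorname{sgn}\beta$, and it is zero by the row $P_0$-property. Along a subsequence, then, $\tilde\zeta^k\to0$. As $|\zeta_j^k|\le|\tilde\zeta_j^k|$ and
$$\zeta_i^k\zeta_{n+i}^k=(\tau_i^k-\mu_k^2)^2/\tau_i^k\ge\tau_i^k-2\mu_k^2,$$
we get $\tau^k\to0$.

By Proposition 1(a) we may identify $\operatorname{range}C$ with $\mathbb R^n$. Define
$$f(s)=C\omega_0(s)-q,\qquad h_k(s)=C_k\omega_{\tau^k}(s)-C_kw^k.$$
By Lemma 9, $h_k\to f$ uniformly on bounded sets. For $s\ne\bar s$, the difference $(u,v)=\omega_{\tau^k}(s)-\omega_{\tau^k}(\bar s)$ is nonzero and has $\operatorname{sgn}u=-\operatorname{sgn}v$. The same is true of $(I-\mu_kJ)(u,v)$, which therefore lies outside $L$ by the column $P_0$-property. Thus $h_k$ is injective, and $f$ is weakly univalent.

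The zeros of $f$ correspond to the solutions of (1), and the zero of $h_k$ is $x^k-y^k$. By the stability theorem $x^k-y^k$ is bounded, and hence so is $w^k$. It follows that $Cw^k=C_kw^k+\mu_kCJw^k\to q$. Together with $\tau^k\to0$, this gives $\rho(w^k)\to0$ along the subsequence. □

We can now prove the main result.

**Theorem 12.** *Let $m,n\ge1$, $A,B\in\mathbb R^{m\times n}$ and $q\in\mathbb R^m$. Suppose that one of the following holds:*

(a) *$\{A,B\}$ has the row $P_0$-property along rays;*

(b) *$\{A,B\}$ is column monotone and (1) is solvable;*

(c) *more generally than (a) and (b), program (4) has no trap;*

(d) *$\{A,B\}$ has the column and row $P_0$-properties, and the solution set of (1) is nonempty and bounded.*

*Then, from every starting point, Algorithm (II) stops after finitely many safe and fast steps. The number of stages has a bound independent of the starting point. The output solves (1) if (1) is feasible. Otherwise it minimizes $\|Ax-By-q\|$ over all nonnegative complementary pairs, and its residual certifies infeasibility.*

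**Proof.** By Theorem 5, (a) and (b) each imply (c). We claim that there is a stage $k^*$ at which every $w>0$ with $\|g_{k^*}(w)\|\le\sigma_{k^*}^2$ has $\rho(w)\le\rho_0$. If not, then for every $k$ there is $w^k>0$ with $\|g_k(w^k)\|\le\sigma_k^2$ and $\rho(w^k)>\rho_0$. In case (c), the odd terms contradict Lemma 10. In case (d), the even terms contradict Lemma 11.

By Lemma 6, the algorithm either stops before stage $k^*$ or reaches the fast step of that stage. In the latter case it stops there, by Lemma 7. Remark (2) of Section 3 describes the output. □

**Corollary 13.** *If $\{A,B\}$ has the row $P_0$-property along rays, then (1) is solvable whenever it is feasible.*

This contains the classical existence theorems for $P_0\cap R_0$-matrices [1] and for row sufficient matrices and pairs [5,10].

**Remark.** (1) The hypotheses of [22, Theorems 11(b) and 12] imply (a), by Proposition 3 and because the column $P$-property implies $R_0$. They also imply feasibility, by Proposition 1(b). Theorem 12 thus covers every problem covered there, with finite termination in place of asymptotic convergence.

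(2) For the standard LCP, global convergence under (d) is known [13]. In that case our addition is exact termination without a nonsingularity condition. The even stages are needed only for (d).

Case (b) gives a positive answer to the monotonicity question of [22] for Algorithm (II). For the original algorithm the answer is negative.

**Proposition 14.** *There is a solvable problem with $m=3$ and $n=2$, whose pair is column monotone and has the column $P$-property, on which Algorithm (I) of [22] stays away from the solution for an open set of initial data $(w^0,\mu_0)$.*

**Proof.** Let $C_0w=q_0$ denote the equations
$$84x_1-13y_1=0,\qquad y_1-7y_2=0,\qquad x_2+5y_2=65,$$
and take $C=\kappa C_0$, $q=\kappa q_0$ with $\kappa$ large. In the order $(x_1,x_2,y_1,y_2)$, the equations define the line $\hat w+\mathbb Rd$, where
$$\hat w=(13,5,84,12),\qquad d=(u,v)=(-13,60,-84,-12).$$
We have $u^{\mathrm T}v=372>0$, which gives both column properties. The unique solution is $\hat w+d=(0,65,0,0)$.

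Algorithm (I) uses the residual formed by $Cw-q$ and the functions $x_i+y_i-\sqrt{x_i^2+y_i^2+2\mu^2}$. These are smooth near $(\hat w,0)$. Each new iterate lies on the segment from the current $w$ to the full Gauss–Newton point $T(w,\mu)$, and $\mu$ never increases.

Let $\Psi=(\psi_1,\psi_2)$ consist of the two functions at $\mu=0$. Put $f=\frac12\|\Psi\|^2$ and $E=\sum_i\psi_i\nabla^2\psi_i$. At $\hat w$, direct computation gives $\Psi=(12,4)$ and $\Psi'd=(-12,36)$, and so
$$\nabla f^{\mathrm T}d=0,\qquad \|\Psi'd\|^2=1440,\qquad d^{\mathrm T}Ed=-14400/13.$$
In particular $|d^{\mathrm T}Ed|<\|\Psi'd\|^2$, and $d^{\mathrm T}\nabla^2f\,d>0$.

Let $Q$ be the orthogonal projector onto $d^\perp$. Stationarity of the merit function at $\mu=0$ means
$$d^{\mathrm T}\nabla f(w)=0,\qquad C_0^{\mathrm T}C_0(w-\hat w)+\kappa^{-2}Q\nabla f(w)=0.$$
At $\kappa^{-2}=0$, the point $\hat w$ is a nonsingular solution of this system. The implicit function theorem gives stationary points $w_\kappa\to\hat w$ as $\kappa\to\infty$.

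Put $G=\kappa^2C_0^{\mathrm T}C_0+\Psi'^{\mathrm T}\Psi'$. Since $\ker C_0=\mathbb Rd$, both $G+E$ and $G-E$ are positive definite at $w_\kappa$ for large $\kappa$. Fix such a $\kappa$. The derivative of $T(\cdot,0)$ at its fixed point $w_\kappa$ is $-G^{-1}E$, which has norm less than one in the norm induced by $G$. Hence there is a small closed ball about $w_\kappa$ in that norm, not containing the solution, which $T(\cdot,\mu)$ maps into itself for all small $\mu$. The ball is convex. Iterates that start in it with a small $\mu_0$ therefore never leave it. □

## 5. Final remarks

The row $P_0$-property along rays replaces the three hypotheses of [22] and allows $\operatorname{rank}[A,-B]<n$. Problems of rank greater than $n$ are covered when they are solvable and column monotone, or more generally when they have no trap. We do not claim that these conditions are necessary for termination.

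Some condition beyond the row $P_0$-property is to be expected. Any problem (1) can be rewritten as
$$Cw+s=q,\qquad -Cw+s'=-q,\qquad s,s'\ge0,$$
with each slack paired with a new variable whose column is zero. A nonzero $\lambda$ then produces a pair $(\lambda_j,0)$ of unequal signs, so the new problem has the row $P_0$-property. That property alone therefore admits every instance of (1), and deciding solvability is NP-complete already for the LCP [4].

Our results assume exact arithmetic, and we have made no numerical tests. The small parameters in (5) may cause ill-conditioning. We also give no explicit bound on the number of iterations. A polynomial bound is known for a smoothing Newton method in symmetric cone programming [6], and it would be interesting to find one for natural subclasses of the rectangular problems treated here.
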